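\documentclass{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\len}{\mathit{len}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Compressing Nearly as Well as\\ the Best Tile Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{in Polynomial Time, without Finding the Tree}
\institute{}
\maketitle

\begin{abstract}
A tile tree summarises a binary matrix by nested rectangles, of which siblings may overlap. Overlap can make the summary quadratically shorter, but it is difficult to exploit. Even for noise-free data painted with $k$ rectangles, the best published polynomial-time guarantee that we know of is a description with $O(k^{3/2})$ rectangles.

We show that the compression can be obtained without the tree. A deterministic polynomial-time algorithm encodes every $N$-by-$M$ binary matrix within a polylogarithmic factor of the description length of its best tile tree, and any entry can be read from the encoding in polylogarithmic time. If the entries are drawn independently from an unknown tree with $k$ tiles and arbitrary densities, a second polynomial-time code has expected length at most $(1+o(1))H+k(NM)^{o(1)}$, where $H$ is the entropy of the source. Under the planted biclique hypothesis, the factor $1+o(1)$ cannot be replaced by $1$.

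The orders of the rows and columns are taken as given. The encodings are not tile trees, and the guarantees are asymptotic.
\end{abstract}

\section{Introduction}

The Minimum Description Length (MDL) principle~\cite{grunwald} judges a model by how well it compresses the data. A rich model class offers short descriptions, but the offer is of little use if no efficient algorithm can come close to them. In pattern mining the best model is usually out of reach, and one settles for a heuristic with no bound on the bits that are lost.

Tile trees are a clear instance. Gionis et al.~\cite{gionis} described ordered binary data by a hierarchy of rectangles, each with its own density. Tatti and Vreeken~\cite{tatti} gave these trees an MDL score and allowed siblings to overlap, with earlier tiles hiding later ones. This adds real power. A grid of $k$ crossing bars takes about $k$ tiles with overlap, and $\Omega(k^2)$ tiles without. They showed how to find the best single addition to a tree, and grew the tree greedily. How close an efficient algorithm can get to the optimal score was left unanswered.

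The question is already difficult without noise. It then amounts to compressing a picture that was painted with $k$ opaque rectangles. Applegate et al.~\cite{applegate} proved that minimising the number of rectangles is NP-hard, and gave an algorithm that uses $O(k^{3/2})$ of them. We know of no published polynomial-time compressor, in any output format, that guarantees a smaller exponent.

In this paper we reduce the exponent to $1$ by dropping the requirement that the output be a tree. For \emph{every} dataset, our first code is within a polylogarithmic factor of the best tile tree, and it supports fast access to single entries (Theorem~\ref{thm:worst}). On very noisy data such a factor says little, since most bits are spent on the noise. Our second code therefore aims at the leading constant. For data \emph{sampled} from any tree with $k$ tiles, its expected length is at most $(1+o(1))H+k(NM)^{o(1)}$, where $H$ is the entropy and $NM$ is the number of cells (Theorem~\ref{thm:entropy}). The code knows neither the tree nor $k$, and deterministic, sparse and dense tiles may be mixed freely. Under the planted biclique hypothesis, no efficient code achieves this with coefficient exactly $1$ (Proposition~\ref{prop:barrier}).

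The main idea is to predict rows from each other. We rearrange the data so that most neighbouring rows differ only through tiles of full width. In such a pair, one row can be recovered from the other if we know where its own full-width tile is hidden. This depends on comparisons in the unknown order of the tiles. A semidefinite program finds a short substitute for these comparisons, and we never have to turn it back into an order.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:fold} gives the first code, and Section~\ref{sec:predict} its main subroutine. Section~\ref{sec:entropy} gives the second code, which uses the estimator of Section~\ref{sec:denoise}. Related work, discussion and conclusions follow. The proofs of Proposition~\ref{prop:sparse} and Lemma~\ref{lem:smooth} are in Appendix~\ref{sec:apx}.

\section{Describing Data with Overlapping Tiles}
\label{sec:prelim}

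We first recall tile trees and their score, and then introduce the rearrangement on which both codes rely.

\medskip\noindent\textbf{Notation}
The data is a binary matrix $D$ with $N$ rows and $M$ columns. The decoder knows $N$ and $M$. Logarithms are binary, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A \emph{tile} is the product of an interval of rows and an interval of columns.

A \emph{tile list} is a sequence of tiles that together cover all cells, each tile carrying a real value. It \emph{paints} the matrix in which every cell has the value of the first tile that contains it. We write $\kappa(P)$ for the length of the shortest list that paints $P$. Applying a function to all entries does not increase $\kappa$, and changing one entry increases it by at most one.

\medskip\noindent\textbf{MDL for Tile Trees}
A \emph{tile tree} $\T$ is an ordered tree of tiles in which the root is the whole matrix and every child lies inside its parent. A cell is \emph{owned} by the first tile in post-order that contains it. If $X$ owns $p_X$ ones and $n_X$ zeroes, the score of~\cite{tatti} is
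\[
L(D,\T)=\sum_{X\in\T}L(p_X,n_X)+\sum_{X\neq\text{root}}\bigl(2+5\log|\mathit{parent}(X)|\bigr),
\]
where $L(p,n)=p\log\frac{p+n}{p}+n\log\frac{p+n}{n}$ and $|\cdot|$ counts cells. Let $L^*(D)$ be the minimum over all trees.

\begin{lemma}\label{lem:mdl}
$\kappa(D)\le 1+L^*(D)/2$.
\end{lemma}
\begin{proof}
List the tiles of an optimal tree in post-order, each with the majority value of the cells it owns. Put a one-cell tile in front for every wrong entry. Each non-root tile costs at least two bits, and $L(p,n)\ge2\min(p,n)$.
\qed\end{proof}

A \emph{source} is a matrix $P$ with entries in $[0,1]$. We write $D\sim P$ if the entries of $D$ are independent with means $P$. The entropy is $H(P)=\sum_{i,j}H(P(i,j))$, where $H(p)$ is the binary entropy. A tree with $k$ tiles and a density for each defines a source with $\kappa(P)\le k$.

We pad with zeroes so that $N$ and $M$ are powers of two and $h=\log(NM)\ge4$. This adds one tile and no entropy. The notation $\Ot$ hides a fixed power of $h$. Polynomial time means polynomial in $NM$.

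\medskip\noindent\textbf{Layouts and Staircases}
An interval is \emph{dyadic} if it has the form $\{a2^d+1,\dots,(a+1)2^d\}$. A \emph{segment} $(i,J)$ is the part of row $i$ in a dyadic column interval $J$. There are fewer than $2^{h+1}$ segments. A \emph{layout} $S$ is a set of segments of a common width $W$, sorted first by $J$ and then by $i$. Stacking these segments of $P$ gives an $|S|$-by-$W$ matrix $P[S]$. To \emph{fold} a layout is to replace each segment by its two halves.

A tile is a \emph{strip} if it spans all columns. A matrix is \emph{$m$-simple} if it is painted by a list in which at most $m$ tiles are not strips. In such a list we may assume that every strip is a single row and that every row has exactly one strip. Indeed, we can split the strips into rows, keep the first one for each row, and append the missing ones.

A matrix is a \emph{staircase} if its rows can be numbered, in what we call the \emph{depth order}, so that entry $(i,j)$ equals $r_i$ for $i\le s_j$ and $p_j$ for $i>s_j$, for some values $r_i$, $p_j$ and integers $s_j$. We call these cells \emph{row-valued} and \emph{column-valued}, respectively. Any subset of the rows of a staircase is a staircase.

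\begin{lemma}\label{lem:layout}
Let $\kappa(P)\le k$ and let $S$ be a layout. Then $P[S]$ is $2k$-simple, and at most $4k$ cuts between consecutive rows divide it into staircases.
\end{lemma}
\begin{proof}
For each $J$, a tile of $P$ meets the segments $(i,J)\in S$ in a tile of $P[S]$, or not at all. This tile is a strip unless $J$ is only partly covered, which happens for at most two intervals $J$. Keeping the order of the list gives the first claim.

Cut above and below every tile that is not a strip. Within a part, number the rows by the positions of their strips in the list. For a column $j$, take the first non-strip tile that covers it in this part. Let $p_j$ be its value, and let $s_j$ be the number of strips of the part that precede it. If there is no such tile, the whole column is row-valued.
\qed\end{proof}

\section{Compressing Arbitrary Data}
\label{sec:fold}

We keep the benchmark of~\cite{tatti}, but allow any lossless output.

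\begin{problem}[Competitive Compression]
Given $D$, find in polynomial time an efficiently decodable description of $D$ whose length is close to $L^*(D)$.
\end{problem}

\begin{theorem}\label{thm:worst}
There is a deterministic polynomial-time algorithm that encodes every binary matrix $D$ in $O(\kappa(D)\,h^{17})$ bits, and hence in $O((L^*(D)+1)\,h^{17})$ bits. Any entry of $D$ can be computed from the encoding in time $h^{O(1)}$.
\end{theorem}

The algorithm repeatedly removes rows that can be predicted from other rows. A \emph{predictor} for a matrix $A$ with $n$ rows is a string of $O(nh^{16})$ bits in a fixed format. It names at least $n/4$ disjoint pairs of rows, each consisting of a \emph{target} $i$ and its \emph{mate} $i'$. For every target and column it specifies a function $f_{ij}\colon\{0,1\}\to\{0,1\}$ that can be evaluated in time $h^{O(1)}$. A \emph{mistake} is a cell of a target with $A(i,j)\ne f_{ij}(A(i',j))$.

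\begin{proposition}\label{prop:predict}
There is a deterministic polynomial-time algorithm \textsc{Predict} that returns a predictor for any binary $n$-by-$W$ matrix $A$ with $n\ge16$, $W$ a power of two, and $nW\le2^h$. If $A$ differs in at most $e$ cells from an $m$-simple binary matrix with $m\le n/16$, the predictor makes at most $96h^2e$ mistakes.
\end{proposition}

We prove this in the next section. A predictor costs $\Ot(1)$ bits per row, however long the rows are. It is only guaranteed to work when there are many more rows than non-strip tiles. Folding restores this condition, since it doubles the number of rows while the bound of Lemma~\ref{lem:layout} stays at $2k$. Algorithm~\ref{alg:fold} alternates between the two operations.

\begin{algorithm}[t]
\caption{\textsc{Compress}$(D,R)$}\label{alg:fold}
$S\gets$ the first row of each maximal run of equal rows; store $S$\;
\While{$|S|\ge R$ or the width of $S$ exceeds $1$}{
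  \eIf{$|S|<R$}{fold $S$\;}{
    store $S$ and \textsc{Predict}$(D[S])$; fail if there is a mistake\;
    delete the targets from $S$\;}
}
store $S$ and $D[S]$\;
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:worst}]
Let $k=\kappa(D)$. A run of equal rows starts at the top row of a tile or just below a tile, so the initial layout has at most $2k$ rows. Try the values $R=32,64,\dots$ that are at least the size of this layout, and keep the first run that succeeds. By Lemma~\ref{lem:layout} and Proposition~\ref{prop:predict} with $e=0$, every $R\ge32k$ succeeds. Hence we stop with $R<64k$.

We always have $|S|\le2R$. Folding preserves the number of cells in the layout, and every deletion removes at least a quarter of them. So there are $O(h)$ deletions, each of which stores $O(Rh^{16})$ bits. Fewer than $R$ cells remain at the end.

To read an entry, move to the first row of its run and follow the cell through the stored layouts. Whenever its segment is a target, note the function $f_{ij}$ and continue from the same column of the mate. We end at a stored bit. Applying the $O(h)$ functions in reverse order gives the entry. The bound in terms of $L^*(D)$ follows from Lemma~\ref{lem:mdl}.
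\qed\end{proof}

\section{Predicting Rows from Their Neighbours}
\label{sec:predict}

In this section we prove Proposition~\ref{prop:predict}. We set up a convex program, show that the unknown tile list gives it a good solution, and turn any good solution into a short predictor.

Let $Z$ be the $m$-simple matrix that is close to $A$, and fix a list for it with binary values and one strip per row. Pair up the rows as $\{1,2\},\{3,4\},\dots$, and write $i'$ for the partner of $i$. A pair is \emph{clean} if every non-strip tile meets both of its rows or neither. At least $\lfloor n/2\rfloor-2m\ge n/3$ pairs are clean.

In a clean pair, let $i$ be the row whose strip comes first, and let $c$ be the value of that strip. Call $(i,j)$ \emph{hidden} if it lies in a non-strip tile that precedes this strip. The first such tile paints both $(i,j)$ and $(i',j)$. Therefore
\begin{equation}\label{eq:pair}
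Z(i,j)=\begin{cases}Z(i',j)&\text{if $(i,j)$ is hidden,}\\ c&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\textbf{The Program}
The algorithm knows neither $i$ nor $c$, so every pair has four \emph{candidates} $\alpha=(i,c)$. Each candidate gets a weight $x_\alpha\ge0$ and a vector $u_\alpha$. Each dyadic tile $Q$ of the $2^{\lceil\log n\rceil}$-by-$W$ grid, that is, each product of two dyadic intervals, gets a vector $w_Q$. This grid has at most $2^h$ cells. Hence a cell lies in at most $h^2$ dyadic tiles, and every tile is a disjoint union of at most $h^2$ dyadic tiles, which we call its \emph{pieces}.

For $\alpha=(i,c)$ define the \emph{score} $\sigma_{\alpha j}=\sum_{Q\ni(i,j)}\ip{u_\alpha}{w_Q}$ and the loss
\[
\ell_{\alpha j}=\begin{cases}
0&\text{if }A(i',j)=c,\ A(i,j)=c,\\
x_\alpha&\text{if }A(i',j)=c,\ A(i,j)\ne c,\\
\max(0,\sigma_{\alpha j})&\text{if }A(i',j)\ne c,\ A(i,j)=c,\\
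\max(0,x_\alpha-\sigma_{\alpha j})&\text{if }A(i',j)\ne c,\ A(i,j)\ne c.
\end{cases}
\]
We minimise $\sum_{\alpha,j}\ell_{\alpha j}$. The constraints are that the weights in each pair sum to at most $1$, that all weights sum to at least $n/3$, and that
\[
\|u_\alpha\|^2\le2h,\qquad \|w_Q\|^2\le2h,\qquad \sum_Q\|w_Q\|^2\le nh^3 .
\]
In terms of the weights and the Gram matrix of the vectors, this is a semidefinite program of polynomial size. Its feasible set is bounded and has an explicit interior point: set all weights to $1/5$ and take a small multiple of the identity. The ellipsoid method~\cite{gls} therefore finds, in polynomial time, a feasible point whose loss is within $1/200$ of the optimum.

\begin{lemma}\label{lem:sdp}
The optimal loss is at most $h^2e$.
\end{lemma}
\begin{proof}
Write the $n+m\le2^{h+1}$ positions in the list as strings of $h+1$ bits. For a position $a$, let $\phi(a)$ be the indicator vector of the strings $y$ for which $y1$ is a prefix of $a$. Define $\psi(a)$ in the same way with $y0$. Then $\ip{\phi(a)}{\psi(b)}$ equals $1$ if $b<a$, and $0$ otherwise. All squared norms are at most $2h$.

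In each clean pair, take the candidate $\alpha$ of Eq.~\ref{eq:pair}. Set $x_\alpha=1$ and $u_\alpha=\phi(a)$, where $a$ is the position of the strip of $i$. If $Q$ is a piece of some non-strip tile, set $w_Q=\psi(b)$, where $b$ is the position of the first such tile. Set all other variables to zero. At most $mh^2$ of the $w_Q$ are non-zero, so this solution is feasible.

For a chosen candidate, $\sigma_{\alpha j}$ is an integer in $[0,h^2]$, and it is positive exactly when $(i,j)$ is hidden. By Eq.~\ref{eq:pair}, the loss is zero in every column where $A$ and $Z$ agree on both rows of the pair. There are at most $e$ other terms, and each is at most $h^2$. The remaining candidates have no loss.
\qed\end{proof}

\noindent\textbf{Storing the Scores}
The solution that we compute need not resemble any tile list. Its norm bounds alone make it compressible.

We use the deterministic Johnson--Lindenstrauss lemma~\cite{eio}. Given $K$ vectors and $0<\epsilon<1/2$, it finds a linear map into $O(\epsilon^{-2}\log K)$ dimensions that preserves their squared norms up to a factor $1\pm\epsilon$, in time polynomial in the input size and $1/\epsilon$. If the map is applied to $a+b$ and $a-b$ for unit vectors $a$ and $b$, it preserves $\ip{a}{b}$ up to $\pm\epsilon$.

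\begin{lemma}\label{lem:sketch}
From a feasible solution we can compute in polynomial time a string of $O(nh^{16})$ bits from which any score can be recovered up to $\pm1/100$ in time $h^{O(1)}$.
\end{lemma}
\begin{proof}
Replace $w_Q$ by zero if $\|w_Q\|\le1/(300h^2\sqrt{2h})$. This changes a score by at most $1/300$. By the last constraint, $O(nh^8)$ vectors remain.

A score is the inner product of $u_\alpha$ and $\sum_{Q\ni(i,j)}w_Q$, and the product of their norms is at most $2h^3$. There are $O(2^h)$ scores. With $\epsilon=1/(600h^3)$, we obtain a linear map into $O(h^7)$ dimensions that preserves all scores up to $\pm1/300$, and also approximately preserves the norms of all $u_\alpha$ and $w_Q$. Rounding the coordinates of their images to $O(h)$ bits adds an error of at most $1/300$. We store the rounded images, with the remaining tiles $Q$ in a sorted table. A score then takes at most $h^2$ look-ups and inner products.
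\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:predict}]
Pairs of total weight below $1/6$ carry at most $n/12$ weight together. So at least $n/3-n/12=n/4$ pairs have weight at least $1/6$. In each of them choose a candidate $\alpha=(i,c)$ with $x_\alpha\ge1/24$, and make $i$ the target. Let $f_{ij}$ be the identity if the stored score is at least $1/48$, and the constant $c$ otherwise.

Consider a mistake. It cannot fall under the first case of the loss. In the second case the loss is at least $1/24$. In the third case the stored score is at least $1/48$, so $\sigma_{\alpha j}\ge1/96$. In the fourth case it is below $1/48$, so $\sigma_{\alpha j}\le3/96$ and $x_\alpha-\sigma_{\alpha j}\ge1/96$. Thus every mistake has loss at least $1/96$. By Lemma~\ref{lem:sdp}, there are at most $\lfloor96(h^2e+1/200)\rfloor=96h^2e$ mistakes.
\qed\end{proof}

\section{Reaching the Entropy}
\label{sec:entropy}

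Theorem~\ref{thm:worst} pays a polylogarithmic factor for the noise as well as for the tiles. We now remove this factor from the noise when the data comes from a tile tree.

\begin{problem}[Universal Coding]
Find an efficient prefix code whose expected length is close to $H(P)$ for every source $P$ with few tiles.
\end{problem}

\begin{theorem}\label{thm:entropy}
There is a prefix code with deterministic polynomial-time encoding and decoding such that, for every source $P$ and $D\sim P$,
\[
\Ex\,\len(D)\le\Bigl(1+O\Bigl(\frac{\log h}{h^{1/3}}\Bigr)\Bigr)H(P)+\kappa(P)\,2^{O(h^{2/3})} .
\]
\end{theorem}

No prefix code has expected length below $H(P)$. Hence the code is asymptotically optimal whenever $H(P)\ge\kappa(P)(NM)^{\epsilon}$ for a fixed $\epsilon>0$. An additive term of order $\kappa(P)$ is necessary, because for $k\le NM$ there are at least $2^{k-1}$ sources of entropy zero with at most $k$ tiles.

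The code estimates $P$, sends the rounded estimate by Theorem~\ref{thm:worst}, and then sends the data. Let $\eta=\min(P,1-P)$ entrywise, and let $V$ be the sum of the entries of $\eta$, so that $V\le H(P)$. The data itself estimates $P$ with expected squared error at most $V$. We need to gain a large factor over this.

\begin{proposition}\label{prop:denoise}
There is a deterministic polynomial-time algorithm \textsc{Denoise} that takes $D$, an integer $k\ge1$ and a power of two $t\ge2$, and returns a matrix $\hat P$ with entries in $[0,1]$. If $\kappa(P)\le k$ and $D\sim P$, then $\Ex\|\hat P-P\|^2=\Ot(V/t+kt^{14})$.
\end{proposition}

Squared error says little about densities that are very close to $0$ or $1$. For the rare exceptions in such regions we use a separate code.

\begin{proposition}\label{prop:sparse}
Let $2\le\Lambda\le2^h$ be a power of two. There is a polynomial-time prefix code for sets of cells with the following property. Let $\mu$ be a source with $\kappa(\mu)\le k$, let $E^*$ be a random set that contains each cell $z$ with probability $\mu(z)$, and let $E$ be any random set, possibly dependent on $E^*$. Then
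\[
\Ex\,\len(E)\le\sum_z\mu(z)\Bigl(\log\frac1{\mu(z)}+O\Bigl(\frac{h\log h}{\log\Lambda}\Bigr)\Bigr)+\Ot\bigl(k\Lambda+\Ex|E\triangle E^*|\bigr).
\]
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:entropy}]
Let $\Lambda=2^{\lceil h^{2/3}\rceil}$ and $t=\Lambda^5$. A \emph{shift} is a multiple $\theta\in[0,1)$ of $2^{-h}$. It defines breakpoints $\beta_a=(a+\theta)/\Lambda$ for $1\le a\le\Lambda-2$. Let $q(p)=0$ if $p<\beta_1$, let $q(p)=1$ if $p\ge\beta_{\Lambda-2}$, and otherwise let $q(p)$ be the largest breakpoint not exceeding $p$.

Given $k$ and $\theta$, the encoder computes $\hat P=\textsc{Denoise}(D,k,t)$. It sends $\theta$ and three parts, each preceded by its length.
\begin{enumerate}
\item The matrix $q(\hat P)$, as $\log\Lambda$ binary matrices that give the index of each value, each encoded by Theorem~\ref{thm:worst}.
\item The entries of $D$ where $q(\hat P)\notin\{0,1\}$, by arithmetic coding~\cite{cover} with probabilities $q(\hat P)$.
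\item The set $E$ of the remaining cells in which $D\ne q(\hat P)$, by Proposition~\ref{prop:sparse}.
\end{enumerate}
This is lossless for every choice. The encoder tries all $k\le NM$ and all shifts, and keeps the shortest result. So it suffices to analyse $k=\kappa(P)$ and one shift.

Let $B$ be the set of cells where $q(\hat P)\ne q(P)$. Consider a cell where $\hat P$ and $P$ differ by $\delta\ge0$. If $\eta\le1/(2\Lambda)$, the cell can be in $B$ only if $4\Lambda^2\delta^2\ge1$. There are at most $2\Lambda V$ other cells. For a uniformly random shift, each of them is in $B$ with probability at most $\Lambda\delta+2^{-h}\le\Lambda^{-2}+\Lambda^4\delta^2+2^{-h}$. By averaging, there is a fixed shift, independent of $D$, with
\[
\Ex|B|\le2V/\Lambda+\Lambda^4\,\Ex\|\hat P-P\|^2+1=\Ot(V/\Lambda+k\Lambda^{74}).
\]

Each binary matrix in the first part is painted by $k+|B|$ tiles, so this part takes $\Ot(k+|B|)$ bits.

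The second part takes at most $|B|\log\Lambda+O(1)$ bits more than it would with $q(P)$ in place of $q(\hat P)$. With $q(P)$, a cell of density $p$ costs $H(p)$ plus a Kullback--Leibler divergence in expectation. The divergence is at most
\[
\frac{(p-q(p))^2}{q(p)(1-q(p))\ln2}=O(1/\Lambda).
\]
These cells have $H(p)\ge(\log\Lambda)/\Lambda$, so each costs $(1+O(1/\log\Lambda))H(p)$.

For the third part, define $E^*$ like $E$, but with $q(P)$. Then $E\triangle E^*\subseteq B$. Proposition~\ref{prop:sparse} applies with $\mu=\eta$ where $q(P)\in\{0,1\}$, and $\mu=0$ elsewhere. A cell of the former kind, with density $p$, has $\mu\log(1/\mu)\le H(p)$ and $\mu\le2/\Lambda$. Hence $\mu\le H(p)/\log(\Lambda/2)$, and the cell contributes at most $(1+O(h\log h/\log^2\Lambda))H(p)$.

In total, the expected length is at most
\[
\bigl(1+O(h\log h/\log^2\Lambda)\bigr)H(P)+\Ot(V/\Lambda+k\Lambda^{74}).
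\]
The theorem follows from $V\le H(P)$ and the choice of $\Lambda$.
\qed\end{proof}

With unlimited time, we could search all tile lists and reach $H(P)+O(\kappa(P)h)$. An efficient code is unlikely to do so. We use the following form of the \emph{planted biclique hypothesis}, see~\cite{feldman}. Let $r=\lfloor N^{1/3}\rfloor$. No polynomial-time test with vanishing error distinguishes a uniformly random $N$-by-$N$ binary matrix from one in which the intersection of $r$ random rows and $r$ random columns has been filled with ones.

\begin{proposition}\label{prop:barrier}
Assume the planted biclique hypothesis, and fix $\epsilon>0$. No prefix code with polynomial-time encoding has expected length at most $H(P)+\kappa(P)^{2-\epsilon}(NM)^{o(1)}$ for all sources $P$.
\end{proposition}
\begin{proof}
Suppose that such a code exists, and condition on the planted rows and columns. The source is a tile tree with a root of density $1$ and at most $2r+2$ children of density $1/2$, which cover all other rows and columns. The data is uniform on $2^H$ matrices, where $H=N^2-r^2$. Kraft's inequality gives $\Pr[\len\le H-x]\le2^{-x}$, so $\Ex\max(0,H-\len)\le1$. Together with the assumed bound, this gives $\Ex\max(0,\len-H)=o(r^2)$. By Markov's inequality, $\len\le N^2-r^2/2$ with probability $1-o(1)$. For a uniformly random matrix, this event has probability at most $2^{-r^2/2}$. The code length is therefore a test with vanishing error.
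\qed\end{proof}

\section{Estimating the Densities}
\label{sec:denoise}

We now prove Proposition~\ref{prop:denoise}. A staircase can be smoothed locally, provided that none of its rows is too noisy. The difficulty is to tell noisy rows from rows that are merely complicated. \textsc{Predict} does this for us, since a short predictor cannot be accurate on many rows with much noise.

Let $Z$ be $P$ rounded to $\{0,1\}$, so that $\eta=|P-Z|$, and let $\xi=D-P$. A \emph{flip} is a cell where $D\ne Z$. For a set of cells $\Phi$, let $v(\Phi)$ be the sum of $\eta$ over $\Phi$, which is its expected number of flips. The sum of $\xi^2$ over $\Phi$ is at most $v(\Phi)$ plus the number of flips in $\Phi$. Put $R=32kt^7$.

Given a sequence of $t^6$ distinct segments of equal width, stack them in that order, and let $z_j$ be the number of ones of $Z$ in column $j$ of the stack. The \emph{band} of the sequence consists of the cells $(i,j)$ of the stack with $|i-z_j|\le3t^5$.

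Our layouts depend on the data, so we need bounds that hold for all layouts at once.

\begin{lemma}\label{lem:typical}
With probability $1-O(2^{-h})$, the data is \emph{typical}, meaning that:
\begin{enumerate}
\item[(a)] every segment $g$ has at most $2v(g)+3h$ flips;
\item[(b)] distinct segments $g,g'$ of equal width have $|\ip{\xi_g}{\xi_{g'}}|=O(\sqrt{h\,v(g)}+h)$;
\item[(c)] every band $\Phi$ has at most $2v(\Phi)+O(t^6h)$ flips;
\item[(d)] for every layout $S$ with $|S|\le2R$, every predictor for $D[S]$, and every set $U$ of its targets, there are at least $v(U)/2-O(Rh^{16})$ mistakes in $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
A sum of independent indicators with mean $a$ exceeds $2a+x$ with probability at most $\exp(-x)$, and falls below $a/2-x$ with probability at most $\exp(-x)$. Union bounds over the segments and over the $2^{O(t^6h)}$ bands give (a) and (c). In (b) the segments are disjoint. The inner product is thus a sum of independent centred terms that are bounded by $1$ and have total variance at most $v(g)$, and Bernstein's inequality applies. For (d), fix one of the $2^{O(Rh^{16})}$ choices of layout, predictor and set, and condition on the mates. Each cell of $U$ is then a mistake independently, with probability at least its value of $\eta$.
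\qed\end{proof}

The procedure \textsc{Smooth} takes a binary matrix with $t^6$ rows. It ranks the rows by decreasing number of ones, and cuts the ranking into \emph{blocks} of $t^4$ rows. Let $c_j$ be the number of ones in the whole column $j$. In the block with ranks $a+1,\dots,a+t^4$, column $j$ is \emph{marked} if $a-t^4<c_j<a+2t^4$. This is where we expect the column to change from ones to zeroes. In each block, \textsc{Smooth} keeps the marked columns as they are, and replaces the submatrix of unmarked columns by its best approximation of rank at most $2t^3$.

\begin{lemma}\label{lem:smooth}
Let $D$ be typical, and let $G$ be a layout of $t^6$ segments such that $P[G]$ is a staircase. If $\tau\ge t^8h$ and $v(g)\le\tau$ for all $g\in G$, then \textsc{Smooth}, applied to $D[G]$, returns a matrix $Y$ with $\|Y-P[G]\|^2=O(ht^5\tau)$.
\end{lemma}

We also need a first step that brings the number of rows down to $R$. If $N\le R$, all rows form the \emph{initial layout}. Otherwise, cut $D$ into \emph{bundles} of $t$ consecutive rows, and let $\Pi$ be the projection that replaces every row of a bundle by their average. The \emph{spread} of a bundle $b$ is $\|D_b-\Pi D_b\|^2$. The $R/t$ bundles of largest spread form the initial layout, and every other bundle is estimated by $\Pi D_b$.

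\begin{lemma}\label{lem:initial}
The expected squared error outside the initial layout is at most $5V/t+k$.
\end{lemma}
\begin{proof}
The error on a bundle is $\|\Pi\xi_b\|^2+\|y_b\|^2$, where $y_b=P_b-\Pi P_b$. Summed over all bundles, the first term has expectation at most $V/t$.

At most $2k$ bundles have $y_b\ne0$. For these, put $\zeta_b=\ip{\xi_b}{y_b}/\|y_b\|$, so that $\Ex\zeta_b^2\le1/4$. The component of $D_b-\Pi D_b$ along $y_b$ is $\|y_b\|+\zeta_b$. Hence $\|y_b\|^2$ is at most twice the spread plus $2\zeta_b^2$.

The initial layout contains at least $R/t-2k\ge kt$ bundles with $y_b=0$, and each has spread at most $\|\xi_b\|^2$. So every bundle outside it has spread at most $\|\xi\|^2/(kt)$. As $\Ex\|\xi\|^2\le V$, the second terms add up to at most $4V/t+k$ in expectation.
\qed\end{proof}

\begin{algorithm}[t]
\caption{\textsc{Denoise}$(D,k,t)$}\label{alg:denoise}
$S\gets$ the initial layout; estimate all other rows by averaging\;
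\While{$|S|\ge R$ or the width of $S$ exceeds $1$}{
  \eIf{$|S|<R$}{fold $S$\;}{
    run \textsc{Predict}$(D[S])$ and let $F$ be its number of mistakes\;
    $\tau\gets32F/|S|+t^8h$\;
    $S'\gets$ any $R/8$ targets with at most $8F/|S|$ mistakes each\;
    cut $S'$ into groups of $t^6$ consecutive segments\;
    \ForEach{group $G$}{
      $\hat P[G]\gets$ projection of \textsc{Smooth}$(D[G])$ onto the ball of radius $2t^3\sqrt{\tau}$ around $D[G]$\;}
    $S\gets S\setminus S'$\;}
}
$\hat P[S]\gets D[S]$; clip all entries to $[0,1]$ and return $\hat P$\;
\end{algorithm}

\begin{proof}[of Proposition~\ref{prop:denoise}]
We use Algorithm~\ref{alg:denoise}, and call an iteration that runs \textsc{Predict} a \emph{round}. There are at least $|S|/4$ targets, and at most $|S|/8$ of them have more than $8F/|S|$ mistakes, so $S'$ exists. Since $|S|\le2R$, a round removes at least $1/16$ of the remaining cells. Hence there are $O(h)$ rounds, and the time is polynomial on every input. Carrying out the numerical steps to precision $2^{-O(h)}$ adds $O(1)$ to the error.

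Atypical data contributes $O(1)$ to the expected error, and the final layout contributes at most $R$. Let $D$ be typical with $e$ flips, and consider one round. The matrix $Z[S]$ is $2k$-simple and $|S|\ge32k$, so $F\le96h^2e$. Consequently,
\begin{equation}\label{eq:tau}
R\tau=O(h^2e+kt^{15}h).
\end{equation}

Let $U$ be the set of segments $g\in S'$ with $v(g)>\tau$. They contain at most $\tau|U|/4\le v(U)/4$ mistakes. By Lemma~\ref{lem:typical}(d),
\[
\tau|U|\le v(U)=O(Rh^{16}).
\]

Call a group $G$ \emph{good} if it avoids $U$ and $P[G]$ is a staircase. By Lemma~\ref{lem:typical}(a), every segment has $\|\xi_g\|^2\le3v(g)+\tau$. For a good group, $P[G]$ therefore lies in the ball, and the projection does not increase the error. By Lemma~\ref{lem:smooth}, the good groups have total error $O(hR\tau/t)$.

By Lemma~\ref{lem:layout}, at most $4k+|U|$ groups are not good. On each of them the error is at most $8t^6\tau+2\|\xi[G]\|^2=O(t^6\tau+v(G\cap U))$. Together they contribute $O(kt^6\tau+t^6Rh^{16})=O(R\tau/t+kt^{13}h^{16})$.

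By Eq.~\ref{eq:tau}, the error of the round is $\Ot(e/t+kt^{14})$. Now sum over the rounds, use $\Ex e=V$, and add Lemma~\ref{lem:initial}.
\qed\end{proof}

\section{Related Work}

Hierarchical tiles are due to Gionis et al.~\cite{gionis}. The overlapping model, its score, and the problem of minimising that score are due to Tatti and Vreeken~\cite{tatti}. Both papers return trees that a person can read, and neither bounds the distance from the optimal score.

Closest to Theorem~\ref{thm:worst} is the work of Applegate et al.~\cite{applegate} on rectangle rule lists, which model access control lists in routers and are essentially our tile lists. They characterise the patterns that can be painted by full rows and columns, and use them to obtain an approximation ratio of $O(\min(n^{1/3},\mathrm{OPT}^{1/2}))$ for inputs of size $n$. Our staircases are such patterns. We obtain a polylogarithmic ratio for the number of bits and retain fast look-ups. We do not improve their ratio for producing an actual rule list.

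For matrices that are constant on $k$ disjoint rectangles, dynamic programming over recursive partitions gives efficient estimators with near-optimal risk~\cite{donoho,goswami}. With overlap, such partitions may need $\Omega(k^2)$ parts. Maass and Warmuth~\cite{maass} learn unions of boxes in fixed dimension with few mistakes. A union is a list whose value changes only once, whereas our lists may alternate arbitrarily.

Several of our tools are borrowed. Hazan et al.~\cite{hazan} use a factorisation of the triangular matrix with logarithmic norms to predict almost as well as the best ranking without finding it. This is the idea behind the vectors in Lemma~\ref{lem:sdp}. Shrinking a classifier with a margin by projection follows Arriaga and Vempala~\cite{arriaga}, and folding walks down the levels of a segment tree. \textsc{Smooth} combines spectral truncation~\cite{usvt} with ranking by row sums, as used for monotone matrices with unknown orders~\cite{mukherjee}. Planted cliques are a standard source of computational barriers for submatrix problems~\cite{ma}. Our contribution is the reduction of an arbitrary tile list to the pair rule of Eq.~\ref{eq:pair}, and the use of the resulting predictor to certify that rows have little noise.

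\section{Discussion}

Description length serves two purposes in tile mining. It measures how much structure has been captured, and it selects a summary for a person to read. Our results concern the first. A predictor is a table of vectors, and we make no claim that it can be interpreted.

The results are theoretical. The exponents are large, we have not optimised them, and we report no experiments. We do not expect these codes to beat greedy search on data of ordinary size. Also, Theorem~\ref{thm:entropy} bounds the expected length for independent entries, and its code does not offer fast access to single entries.

Two questions remain. The first is whether a leading constant of $1+o(1)$ is possible for every individual dataset, with the data cost of a tree in place of the entropy. The second is whether Theorem~\ref{thm:worst} extends to boxes in three dimensions. Equation~\ref{eq:pair} uses the fact that a clean pair of rows differs through only two strips, and we do not know an analogue for pairs of planes.

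\section{Conclusion}

We asked how much of the compression offered by overlapping tile trees can be obtained in polynomial time. For arbitrary ordered binary data, all of it can, up to a polylogarithmic factor. For data sampled from a tree with $k$ tiles, the entropy can be reached in expectation up to a factor $1+o(1)$ and an additive term $k(NM)^{o(1)}$. Under the planted biclique hypothesis, that factor cannot be dropped. Neither code has to find the tree.

\begin{thebibliography}{99}

\bibitem{applegate}
D.~L. Applegate, G.~Calinescu, D.~S. Johnson, H.~Karloff, K.~Ligett, and J.~Wang.
Compressing rectilinear pictures and minimizing access control lists.
In {\em SODA}, 2007.

\bibitem{arriaga}
R.~I. Arriaga and S.~Vempala.
An algorithmic theory of learning: Robust concepts and random projection.
{\em Mach. Learn.}, 63(2), 2006.

\bibitem{goswami}
Sabyasachi Chatterjee and S.~Goswami.
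Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees.
{\em Ann. Statist.}, 49(5), 2021. arXiv:1911.11562.

\bibitem{mukherjee}
Sabyasachi Chatterjee and S.~Mukherjee.
Estimation in tournaments and graphs under monotonicity constraints.
{\em IEEE Trans. Inf. Theory}, 65(6), 2019.

\bibitem{usvt}
Sourav Chatterjee.
Matrix estimation by universal singular value thresholding.
{\em Ann. Statist.}, 43(1), 2015.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}.
Wiley, 2006.

\bibitem{donoho}
D.~L. Donoho.
CART and best-ortho-basis: A connection.
{\em Ann. Statist.}, 25(5), 1997.

\bibitem{eio}
L.~Engebretsen, P.~Indyk, and R.~O'Donnell.
Derandomized dimensionality reduction with applications.
In {\em SODA}, 2002.

\bibitem{feldman}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
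{\em J. ACM}, 64(2), 2017.

\bibitem{gionis}
A.~Gionis, H.~Mannila, and J.~K. Sepp\"anen.
Geometric and combinatorial tiles in 0-1 data.
In {\em PKDD}, pages 173--184, 2004.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{grunwald}
P.~Gr\"unwald.
{\em The Minimum Description Length Principle}.
MIT Press, 2007.

\bibitem{hazan}
E.~Hazan, S.~Kale, and S.~Shalev-Shwartz.
Near-optimal algorithms for online matrix prediction.
In {\em COLT}, 2012. arXiv:1204.0136.

\bibitem{ma}
Z.~Ma and Y.~Wu.
Computational barriers in minimax submatrix detection.
{\em Ann. Statist.}, 43(3), 2015. arXiv:1309.5914.

\bibitem{maass}
W.~Maass and M.~K. Warmuth.
Efficient learning with virtual threshold gates.
{\em Inf. Comput.}, 141(1), 1998.

\bibitem{tatti}
N.~Tatti and J.~Vreeken.
Discovering descriptive tile trees by mining optimal geometric subtiles.
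In {\em ECML PKDD}, 2012. arXiv:1902.02861.

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:apx}

For a staircase in depth order, let $C_i=\{j\mid s_j\ge i\}$ be the set of columns in which row $i$ is row-valued. These sets are nested. If $C_i$ is not empty, the \emph{class} of row $i$ is $\lfloor\log|C_i|\rfloor$. There are at most $h+1$ classes, and the row-valued cells of class $a$ lie in fewer than $2^{a+1}$ columns.

\begin{lemma}\label{lem:stair}
Let $P[G]$ be a staircase with $v(g)\le\tau$ for all $g\in G$.
\begin{enumerate}
\item[(a)] The rows of $Z[G]$, viewed as sets of columns, form a chain under inclusion.
\item[(b)] A set $\Phi$ with at most $d$ cells in each column has $v(\Phi)\le(2h+3)d\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rows $i<i'$ agree outside $C_i$, and row $i$ is constant on $C_i$. This gives (a).

For (b), the column-valued cells of a column are equal and come last in depth order. So those in $\Phi$ have no more total $\eta$ than the last $d$ rows, which have at most $d\tau$. A row-valued cell of class $a$ has $\eta\le\tau/2^a$, and $\Phi$ contains at most $2^{a+1}d$ such cells. Each class thus contributes at most $2d\tau$.
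\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:smooth}]
By Lemma~\ref{lem:typical}(a), each row has at most $3\tau$ flips and $\|\xi_g\|^2\le4\tau$. The group has at most $3t^6\tau$ flips. Let $z_j$ be the number of ones in column $j$ of $Z[G]$. Then $|c_j-z_j|$ is at most the number of flips in that column.

\emph{Marked cells.}
On these cells the error is $\xi$. A column is marked in at most three blocks. At most $3t\tau$ columns have more than $t^5$ flips, so their marked cells contribute at most $9t^5\tau$. In every other column, a marked cell of rank $i$ has $|i-z_j|\le2t^4+t^5\le3t^5$. It thus lies in the band $\Phi$ of the ranked sequence. The band has at most $7t^5$ cells per column. By Lemmata~\ref{lem:typical}(c) and~\ref{lem:stair}(b), the sum of $\xi^2$ over it is at most $3v(\Phi)+O(t^6h)=O(ht^5\tau)$.

\emph{Mixed columns.}
Fix the block with ranks $a+1,\dots,a+t^4$. Call a column \emph{mixed} if $Z$ is not constant on it within the block. We claim that only $O(t^2\tau)$ unmarked columns are mixed.

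At most $3t^2\tau$ columns have more than $t^4$ flips. Any other unmarked column has $z_j\ge a+t^4$ or $z_j\le a$. Say that a column is \emph{inverted at $x$} if $Z$ has a zero at some rank at most $x$ and a one at some rank above $x$. A mixed column with $z_j\ge a+t^4$ has a zero among the first $a+t^4$ ranks, so it is inverted at $a+t^4$. A mixed column with $z_j\le a$ has a one at a rank above $a$, so it is inverted at $a$.

To count the columns inverted at $x$, use Lemma~\ref{lem:stair}(a). Let $Z_i$ be the smallest row of rank at most $x$, and let $Z_{i'}$ be the largest row of rank above $x$. All these columns lie in $Z_{i'}\setminus Z_i$. If this set is not empty, its size is $|Z_{i'}|-|Z_i|$. This is at most $6\tau$, because row $i$ has at least as many ones in $D$ as row $i'$. The claim follows.

\emph{A low-rank approximation.}
From here on, restrict all matrices to the unmarked columns of the block. Divide its rows, in depth order, into $t^3$ chunks of $t$ rows. In each column, at most one chunk has both row-valued and column-valued cells. Obtain $P'$ from $P$ by filling that chunk with the value of $Z$ in its first cell. On every chunk, each column of $P'$ is constant or equals the vector $(r_i)$. Hence $P'$ has rank at most $2t^3$.

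A mixed column adds at most $t$ to $\|P-P'\|^2$. In the other columns, each of the at most $t$ changed cells adds $\eta^2\le\eta$. By the claim and Lemma~\ref{lem:stair}(b), $\|P-P'\|^2=O(ht^3\tau)$.

\emph{The noise.}
Before the marked columns are deleted, the Gram matrix of the rows of $\xi$ in the block has diagonal entries at most $4\tau$. By Lemma~\ref{lem:typical}(b), its other entries are $O(\sqrt{h\tau})$ in absolute value. Its largest eigenvalue is therefore $O(\tau+t^4\sqrt{h\tau})=O(\tau)$. Deleting columns does not increase the operator norm, so $\|\xi\|_{\mathrm{op}}^2=O(\tau)$.

The output $Y$ satisfies $\|Y-D\|\le\|P'-D\|$, and $Y-P'$ has rank at most $4t^3$. Expanding the squares gives
\[
\|Y-P'\|^2\le2\ip{Y-P'}{D-P'}\le2\|Y-P'\|\bigl(2t^{3/2}\|\xi\|_{\mathrm{op}}+\|P-P'\|\bigr).
\]
Hence $\|Y-P\|^2=O(ht^3\tau)$. Summing over the $t^2$ blocks completes the proof.
\qed\end{proof}

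\begin{lemma}\label{lem:info}
Draw a cell $(i,j)$ from a staircase with positive entries and at most $2^h$ cells, with probability proportional to its entry. Then the mutual information satisfies $I(i;j)\le1+\log(2h+2)$.
\end{lemma}
\begin{proof}
Let $y$ record whether the cell is row-valued. If it is, $y$ also records the class of its row. If not, $y$ records the integer part of the logarithm of the number of column-valued cells in its column. Then $y$ takes at most $2h+2$ values.

Given that the cell is row-valued of class $a$, its column lies in a set of fewer than $2^{a+1}$ elements. Given also $i$, the column is uniform on $C_i$, which has at least $2^a$ elements. So the conditional mutual information is at most one bit. The other case is symmetric, since the sets $\{i\mid i>s_j\}$ are nested as well. Finally, $I(i;j)$ is at most $I(i;j\mid y)$ plus the entropy of $y$.
\qed\end{proof}

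\begin{proof}[of Proposition~\ref{prop:sparse}]
Let $W_0=M$ and $W_{d+1}=\max(1,W_d/\Lambda)$, and let $f\le\lceil h/\log\Lambda\rceil$ be the first index with $W_f=1$. For $d<f$, let $S_d$ be the layout of all segments of width $W_d$. Each of them consists of at most $\Lambda$ \emph{children} of width $W_{d+1}$.

\emph{The code.}
A \emph{model} cuts the rows of the matrix into runs and gives each run a rate $\rho\ge0$. It also cuts each $S_d$ into runs, and gives each of these a distribution over the positions of the children. The \emph{intensity} $\lambda(z)$ of a cell is the rate of its row times the probabilities of the $f$ children that contain it. The sum of the intensities in a row equals its rate. Define
\[
\mathit{cost}(\lambda)=\sum_{z\in E}\log\frac1{\lambda(z)}+\frac1{\ln2}\sum_z\lambda(z).
\]
We encode $E$ by arithmetic coding, giving cell $z$ the probability $\lambda(z)/(1+\lambda(z))$. This takes at most $\sum_{z\in E}\log(1/\lambda(z))+\sum_z\log(1+\lambda(z))+2\le\mathit{cost}(\lambda)+2$ bits.

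The cost is a sum of separate terms for the runs. For given runs, it is minimised by the empirical rates and frequencies of $E$. These are determined by integer counts, so we can spend a fixed number $O(\Lambda h)$ of bits on each run. Dynamic programming over the cut points minimises the cost plus these bits, up to $O(1)$, in polynomial time. The encoder sends this model and then $E$. Consequently, every model $\lambda$ with $O(kh)$ runs satisfies
\begin{equation}\label{eq:model}
\len(E)\le\mathit{cost}(\lambda)+\Ot(k\Lambda)\quad\text{for all }E.
\end{equation}

\emph{A good model.}
Let $\nu=\max(\mu,2^{-h})$ entrywise. Then $\kappa(\nu)\le k$ and $\sum_z(\nu(z)-\mu(z))\le1$. Cut the rows into at most $2k$ runs of equal rows of $\nu$, with the row sums as rates. By Lemma~\ref{lem:layout}, cut each $\nu[S_d]$ into at most $4k+1$ staircases. For each staircase, use the distribution of the child position of a cell drawn from it in proportion to $\nu$. This gives a fixed model $\lambda$ with $\sum_z\lambda(z)=\sum_z\nu(z)$. Each factor of $\lambda(z)$ lies in $[2^{-2h},2^h]$, so $|\log\lambda(z)|=O(h^2)$.

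The entry $\nu(z)$ is its row sum times $f$ ratios, each being the mass of a child divided by the mass of its segment. Hence $\sum_z\nu(z)\log(\nu(z)/\lambda(z))$ is a sum over the staircases of all $f$ levels. Each term is the mass of the staircase times the mutual information between the row and the child position of a cell drawn from it. The child position is a function of the column, so Lemma~\ref{lem:info} gives
\[
\sum_z\nu(z)\log\frac1{\lambda(z)}\le\sum_z\nu(z)\Bigl(\log\frac1{\nu(z)}+O(f\log h)\Bigr).
\]
Replacing $\nu$ by $\mu$ on both sides costs an additive $\Ot(1)$. Finally,
\[
\Ex\sum_{z\in E}\log\frac1{\lambda(z)}\le\sum_z\mu(z)\log\frac1{\lambda(z)}+O(h^2)\,\Ex|E\triangle E^*| .
\]
Together with $\sum_z\lambda(z)\le1+\sum_z\mu(z)$ and Eq.~\ref{eq:model}, this proves the proposition.
\qed\end{proof}

\end{document}
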